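# Robustness without regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast algorithms for learning polynomial classifiers from adversarially labeled data need regular inputs, such as Gaussians or fair bits. We show that independence of the coordinates can take the place of regularity. The coordinates may be unknown, unequal, discrete, sparse, or so heavy-tailed that they have no moments. Suppose some smooth classifier of degree $k$ and slope $\beta$ has error $\eta$. For every fixed $k$ and $c>0$, we find a classifier of error $O((\beta/\eta)^c\,\eta)$ in time polynomial in the dimension, $\beta$, and $1/\eta$. In quasi-polynomial time, the slope may be unbounded and the error is $\eta\,\mathrm{polylog}(1/\eta)$. The classifier is a smooth list of halfspaces whose features are occasionally rebuilt. Smooth lists reweight inputs without consulting their outputs, so they can be evaluated on synthetic inputs. We use this to remove outliers in many low-dimensional problems, and then join the solutions by a short random walk.

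## 1. Introduction

A learner receives independent examples $(x,y)$, with $x\in\mathbb{R}^n$ and $y\in\{-1,1\}$, from an unknown distribution $\mathcal{D}$. It seeks a possibly randomized classifier $f$ of high correlation $\chi(f)$, or equivalently of low error:

$$\mathrm{err}(f)=\mathbf{P}(f(x)\neq y)=\tfrac12(1-\chi(f)). \tag{1}$$

The baseline in this paper is the sign of a polynomial $q$ of degree $k$. If the baseline is perfect, linear programming learns the data. If it has error $\eta$, and its mistakes are placed adversarially, we would like error close to $\eta$. We call an algorithm fast if its running time is a polynomial whose degree does not depend on $\eta$. Arbitrary inputs make this task intractable under standard assumptions (Daniely, 2016), so we suppose that the coordinates of $x$ are independent. Three existing approaches bear on this problem.

**Regression** fits a polynomial of high degree and attains error $\eta+\epsilon$ (Kalai et al., 2008). For halfspaces, it works under every product distribution (Blais et al., 2010). It takes time $n^{\mathrm{poly}(1/\epsilon)}$, which statistical query algorithms cannot avoid even on Gaussian inputs (Diakonikolas et al., 2021). Taking $\epsilon\approx\eta$ does not give a fast algorithm.

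**Relaxation** minimizes a convex loss. If $|q|\le\beta$ everywhere and $yq(x)\ge1$ with probability $1-\eta$, the hinge loss gives error $O(\beta\eta)$. For halfspaces of norm $\beta$ on the unit ball, kernels improve this by a factor of about $\sqrt{\log\beta}$ (Birnbaum and Shalev-Shwartz, 2012). On worst-case inputs, they cannot improve it by more than logarithmic factors (Daniely et al., 2014). These bounds are vacuous when $\beta$ is much larger than $1/\eta$. That is common: even on Gaussian inputs, a polynomial may need $\beta\approx\eta^{-k}$.

**Localization** classifies the inputs on which it is confident and repeats on the others (Blum et al., 1998; Awasthi et al., 2017). For halfspaces, fast algorithms now attain error $O(\eta)$ on logconcave inputs (Zheng, 2026). On the uniform hypercube they attain $O(\eta\log^5(1/\eta))$ (Diakonikolas et al., 2026, improving Chandrasekaran et al., 2025). Less is known for $k\ge2$. Estimating low-degree correlations gives error $\eta^{\Omega(1/k)}$ on suitable logconcave inputs (Diakonikolas et al., 2018), and an inverse-Ackermann bound on the uniform hypercube (Diakonikolas and Kane, 2019). The closest result to ours is that of Diakonikolas et al. (2024), who attain $O(\eta^{1-c})$ on Gaussian inputs. They partition the unclassified region into pieces on which polynomials are again concentrated and anticoncentrated. Under a general product distribution, polynomials lack these properties from the start.

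```
Stage(λ):
    Draw features φ_1, ..., φ_N from the current weight (section 2.2).
    Repeat:
        Let ν be the weight of the current list, and draw fresh data.
        Over h = Σ α_l φ_l with ||α||_1 ≤ B, maximize the average of
            ν(x) min(y h(x), y h(x)/λ).
        If the maximum is below 2η, end the stage.
        Append h/B to the list.

For p = 1, 1/Γ, 1/Γ², ..., while p ≥ Γ⁶η:
    Run Stage(Γ⁶η/p) T times.
Return the list.
```

Figure 1: The learning algorithm, which starts from the empty list. The features stay fixed during a stage, while the weight shrinks. The number of stages is constant. Section 6.7 sets the parameters.

### 1.1 Our contributions

Kaul and Gordon (2017) introduced smooth lists of halfspaces. They asked whether, under some restriction on the distribution, their algorithm quickly finds a list that competes with the best smooth halfspace. We keep their classifier, change the algorithm, and obtain an approximate guarantee of this kind for every degree.

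*What must be assumed about the inputs?* Only that the coordinates are independent. Their distributions need not be known. The outputs may depend on the inputs in any way.

*What does the algorithm compete with?* A *$k$-local* function is a sum of functions which each depend on at most $k$ coordinates. We allow two kinds of baseline $q$:

- polynomials of degree $k$ on $\mathbb{R}^n$, for which we put $\kappa=2k$;
- arbitrary $k$-local functions, when each coordinate takes at most $\kappa$ values. These include weighted votes of decision trees of depth $k$.

**Definition 1** *For $\beta\ge1$ and $0<\eta\le1/4$, the function $q$ is $(\beta,\eta)$-good if $\mathbf{P}(1\le yq(x)\le\beta)\ge1-\eta$.*

On the exceptional event, $q$ may be arbitrarily large. The definition covers smooth classifiers, which return $\mathrm{sgn}(q(x))$ with probability $1-e^{-|q(x)|}$ and otherwise guess. Such a classifier errs with probability at least $1/(2e)$ whenever $yq(x)<1$. So if its error is at most $\eta$ and $\mathbf{P}(|q|>\beta)\le\eta$, then $q$ is $(\beta,7\eta)$-good. Accordingly, we call $\beta$ the slope.

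**Theorem 2** *Fix $k\ge1$ and $0<c<1$. Let the coordinates of $x$ be independent, and let some baseline be $(\beta,\eta)$-good. Given $\beta$ and $\eta$, the algorithm returns, with probability at least $0.9$, a classifier satisfying*

$$\mathrm{err}(f)\le C_{k,c}\,(\beta/\eta)^c\,\eta .$$

*Training and evaluation take time $C_{k,c}\,(n\kappa\beta/\eta)^{O(k/c^4)}$.*

When $\beta$ is polynomial in $1/\eta$, the error is $O(\eta^{1-c})$ for any desired $c$, regardless of the dimension. For $k\ge2$, we know of no earlier fast algorithm with a dimension-free guarantee in this regime under arbitrary product distributions. Section 4 shows that the condition on the slope is often automatic. With more time, it can be dropped.

**Theorem 3** *Let the coordinates of $x$ be independent, and let some baseline have $\mathrm{err}(\mathrm{sgn}\,q)\le\eta\le1/4$. Another schedule of the same stages returns, with probability at least $0.9$, a classifier of error $\eta\,(\log_2(1/\eta))^{O(k)}$. It takes time $(n\kappa/\eta)^{(\log_2(1/\eta))^{O(k)}}$.*

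In both theorems, validation on fresh data amplifies the success probability and permits a search over $\eta$.

The results have limits. Only the outputs are corrupted, whereas several of the works above also tolerate corrupted inputs. We do not remove the slope in polynomial time, and the exponents are too large for practical use.

## 2. Smooth lists of crossover features

A smooth list $h_1,h_2,\ldots$ visits its elements in order. At $h_t$, it returns $\mathrm{sgn}(h_t(x))$ with probability $1-2^{-|h_t(x)|}$, and otherwise passes. If every element passes, it guesses. Each $h_t$ will be linear in some features, so this is the classifier of Kaul and Gordon (2017), rescaled by $\ln2$. We do not rely on their generalization or convergence theorems.

Let $\ell=\lceil\log_2(1/\eta)\rceil$ and $H(x)=\sum_t|h_t(x)|$. The passing probability $\mu$ and its rounding, the *weight* $\nu$, are

$$\mu(x)=2^{-H(x)},\qquad \nu(x)=2^{-\lfloor H(x)\rfloor}\,\mathbf{1}(H(x)<\ell).$$

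Neither increases as the list grows, and

$$\nu/2\le\mu\le\nu+\eta. \tag{2}$$

Unlike the weights in boosting, $\nu$ does not involve $y$. We will evaluate it on inputs for which no output has been observed.

Replacing each coordinate by its rounded rank puts the problem in a standard form. All lemmas are proved in the appendix.

**Lemma 4** *Uniform inputs: it suffices to prove theorems 2 and 3 when $x$ is uniform on $[A]^n$, for some $2\le A=O(\kappa n/\eta)$, and $q$ is $k$-local.*

We assume this form through section 3. It does not make $q$ regular. For example, $q$ may be enormous whenever a rare letter appears.

### 2.1 Within a bundle, outliers are cheap to remove

Independence lets us cut several inputs into pieces and reassemble the pieces into new inputs. Fix a prime $s$ and an integer $1\le d<s$. Let $\mathcal{U}$ be the univariate polynomials of degree at most $d$ over $\mathbb{F}_s$. Put

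$$M=|\mathcal{U}|=s^{d+1},\qquad\rho=d/s,\qquad\Delta=s^{2k}.$$

A *bundle* $L$ consists of a uniformly random bucket $b(i)\in\mathbb{F}_s$ for each coordinate $i$, and a uniformly random letter $Y_{i,z}\in[A]$ for each $i$ and each $z\in\mathbb{F}_s$, all independent. It contains the $M$ crossovers

$$X^u=\big(Y_{i,\,u(b(i))}\big)_{i=1}^n,\qquad u\in\mathcal{U}.$$

Let $e_u\in\{0,1\}^\Delta$ list the indicators of the events "$u(t_1)=z_1,\ldots,u(t_k)=z_k$", over all $t,z\in\mathbb{F}_s^k$.

**Lemma 5** *Crossover: each $X^u$ is uniform. For $u\neq v$, there is a $\rho_{uv}\le\rho$ such that $X^v$ is obtained from $X^u$ by independently keeping each coordinate with probability $\rho_{uv}$ and otherwise resampling it. For each bundle and each $k$-local $q$, some $a\in\mathbb{R}^\Delta$ satisfies $q(X^u)=\langle a,e_u\rangle$ for all $u$.*

Random buckets are a standard tool for bounding noise sensitivity (Peres, 2004; Harsha et al., 2014). Indexing by low-degree polynomials follows Nisan and Wigderson (1994).

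Given a weight $\nu$, define the mass of a bundle and, when this is positive, a distribution on its members:

$$p_L=\frac1M\sum_u\nu(X^u),\qquad\pi_u=\frac{\nu(X^u)}{Mp_L}.$$

For each level $\theta\in\Theta=\{2^{-1},\ldots,2^{-\ell}\}$, we define a set $I=I(L,\theta)$ of inliers. If $p_L<\eta$, it is empty. Otherwise, start with $I=\{u:\pi_u>0\}$ and write $\Sigma_I=\sum_{u\in I}\pi_ue_ue_u^T$. While some $u\in I$ has $e_u^T\Sigma_I^+e_u>1/\theta$, delete the first such $u$. Here $^+$ is the pseudoinverse, and $\pi$ is not renormalized.

This is the outlier removal of Blum et al. (1998) and Dunagan and Vempala (2004). Its cost grows with the dimension, which is now $\Delta$ rather than a function of $n$. Put $\Lambda=\lceil2\Delta^2\ln(2^\ell M\Delta)\rceil$.

**Lemma 6** *Trimming: if $p_L\ge\eta$, the deleted members have $\pi$-mass at most $\Lambda\theta$. For every $a$ and every $u\in I$,*

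$$\langle a,e_u\rangle^2\le\frac1\theta\sum_{v\in I}\pi_v\langle a,e_v\rangle^2. \tag{3}$$

Different bundles may disagree about which inputs are outliers, and $q$ may have very different sizes in them. We therefore rescale $q$ separately in each bundle and average the results. Below, $\theta$ and $u$ are uniform and independent of $L$.

**Definition 7** *For each $(L,\theta)$, choose a function $\gamma(u)=\langle a,e_u\rangle\mathbf{1}(u\in I)$ with values in $[-1,1]$. Then $g(x)=\mathbf{E}(\gamma(u)\mid X^u=x)$ is a patchwork for $\nu$. It follows $q$ if each $\gamma$ is a nonnegative multiple of $u\mapsto q(X^u)\mathbf{1}(u\in I)$.*

A patchwork that follows $q$ is bounded by $1$ and never has the sign opposite to $q$. Hence noise has little effect on it.

### 2.2 Across bundles, few features are needed

A patchwork has separate parameters for exponentially many bundles. Nonetheless, polynomially many random features approximate it.

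Let $G(u,v)=e_u^T\Sigma_I^+e_v$ for $u,v\in I$, and $G(u,v)=0$ otherwise. A *step* from $x$ draws $\theta$, a uniform pair $u\neq v$, and a bundle conditioned on $X^u=x$. It moves to $X^v$ and records the multiplier

$$w=(M-1)\,\pi_v\,G(u,v),$$

which is taken to be $0$ if $I$ is empty. Cauchy–Schwarz gives $|G|\le1/\theta\le2/\eta$. Also $\pi_v\le1/(M\eta)$ whenever $I$ is nonempty. So $|w|\le R:=2/\eta^2$.

Let $j$ be the least integer with $\rho^j\le1/(nA)$. Fix the pairs $(u_t,v_t)$ of $j$ consecutive steps, and put $\bar\rho=\prod_t\rho_{u_tv_t}$. By lemma 5, the walk goes from $x$ to $x'$ with probability $A^{-n}r(x,x')$, where

$$r(x,x')=\prod_{i=1}^n\big(1-\bar\rho+\bar\rho A\,\mathbf{1}(x_i=x_i')\big)\le(1+1/n)^n<3. \tag{4}$$

Given the pairs, the coordinates evolve independently. Call the buckets and letters of coordinate $i$, in all $j$ bundles, its *column*. A random feature is drawn as follows.

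1. Draw a uniform landmark $x'\in[A]^n$, along with the levels and pairs of $j$ steps.
2. Independently for each coordinate $i$ and letter $a\in[A]$, store a column conditioned to start at $a$ and end at $x_i'$.

Rejection sampling finds each column in at most $2A$ expected trials. To evaluate the feature at $x$, assemble the $j$ bundles from the columns stored for $(i,x_i)$, compute their multipliers, and return

$$\phi(x)=\frac{r(x,x')\,w_1\cdots w_j}{3R^j}\in[-1,1].$$

Once drawn, $\phi$ is deterministic. It continues to use the weight from which it was drawn, even as the list grows.

**Lemma 8** *Few features: let $M\ge16/\eta^4$ and $0<\delta<1$. Put $B=\lceil(16/\eta^4)^{j+1}/\delta\rceil$ and $N=\lceil2B^2/\eta^2\rceil$. Fix a patchwork $g$ for $\nu$, and draw $N$ independent features from $\nu$. With probability at least $1-\delta$, some $h=\sum_l\alpha_l\phi_l$ satisfies $\|\alpha\|_1\le B$ and $\mathbf{E}(\nu|h-g|)\le\eta$.*

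The proof views the step as an average of local least-squares projections. Patchworks lie almost entirely in the eigenspaces of this operator with non-negligible eigenvalues. By (4), a small power of the operator has a bounded kernel, whichever inliers were chosen.

Each ingredient has relatives. Zhang and Zha (2004) align local projections to learn manifolds. Arora et al. (2010) relate short walks to the number of large eigenvalues. Rahimi and Recht (2008) replace an integral of features by a sample.

## 3. The sequence of relaxations

Each iteration of figure 1 solves a linear program. It maximizes the empirical version of

$$J(h)=\mathbf{E}\big(\nu(x)\min(yh(x),\,yh(x)/\lambda)\big),\qquad\eta\le\lambda\le1.$$

A positive value means that incorrect confidence is at most $\lambda$ times correct confidence. This is the leaky objective associated with Bylander (1994). Diakonikolas et al. (2019) use it to build decision lists under Massart noise.

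Suppose the algorithm has at most $S$ stages, and take $\delta=1/(100S)$ in lemma 8. Call a run *accurate* if, in every linear program, the empirical objective is within $\eta$ of $J$ for all feasible $h$.

**Lemma 9** *Few mistakes: an accurate run appends at most $4B/\eta$ elements. The error of its list is at most*

$$\eta+\mathbf{E}\mu_{\mathrm{final}}+\sum_{\mathrm{stages}}4\lambda\cdot(\text{decrease of }\mathbf{E}\mu\text{ during the stage}).$$

The features of one stage call the list built in earlier stages. The cost of depth therefore lies in the number of stages, rather than in the length of the list.

**Lemma 10** *Resources: $B^{O(1)}$ data make the run accurate with probability $0.99$. With probability $0.99$, training and evaluation take time $(nAM\Delta B)^{O(S)}$.*

### 3.1 Convergence

It remains to show that $\mathbf{E}\mu$ becomes small after few stages. Let $\nu$ and $\nu'$ be the weights before and after a stage. First, a stage uses up any patchwork that follows the baseline.

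**Lemma 11** *Exhaustion: let $\mathbf{P}(yq(x)\le0)\le\eta$, and let $g$ be a patchwork for $\nu$ that follows $q$. If the run is accurate and the conclusion of lemma 8 holds for $g$, then $\mathbf{E}(\nu'|g|)\le6\eta/\lambda$.*

Our analysis uses one patchwork per stage, and chooses it before the features are drawn. By a union bound, lemma 11 applies to all of them with probability at least $0.98$. The next two lemmas are stated on this event.

Write $\mathrm{tail}(\nu,\tau)=\mathbf{E}(\nu\,\mathbf{1}(|q|>\tau))$. A stage lowers the size of $q$ on the surviving inputs, at the price of a somewhat larger exceptional set.

**Lemma 12** *Smaller values: for $\tau>0$, $\Gamma\ge1$, and $\theta_0\in\Theta$,*

$$\mathrm{tail}(\nu',\tau/\Gamma)\le8\Lambda\,\mathrm{tail}(\nu,\tau)+2\Lambda\theta_0\,\mathbf{E}\nu+\frac{19\,\Gamma\ell\,\eta}{\lambda\sqrt{\theta_0}}.$$

We take $\Gamma$ to be a small power of $\beta/\eta$, and $\Lambda$ to be a much smaller power. After constantly many stages, the threshold has fallen from $\beta$ to below $1$. Almost no inputs lie below that threshold, so the surviving mass must have shrunk.

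**Lemma 13** *Smaller mass: let $q$ be $(\beta,\eta)$-good. Let $\Gamma$ be a power of two with $\Gamma^T\ge\beta/\eta$ and $\Gamma\ge(16\Lambda)^T$. If $\mathbf{E}\mu\le p$ and $\Gamma^6\eta\le p\le1$, then $T$ stages with $\lambda=\Gamma^6\eta/p$ leave $\mathbf{E}\mu\le p/\Gamma$.*

By lemma 9, each group of $T$ stages costs error at most $4\Gamma^6\eta$. There are at most $T$ groups. This gives theorem 2 once the parameters are chosen.

## 4. Examples

These examples indicate when the slope is small enough for theorem 2 to give nearly linear error. Throughout, $k$ and $c$ are fixed, and $\mathrm{sgn}(0)=1$.

### 4.1 Sparse bits and ensembles of trees

Let $x\in\{0,1\}^n$ have independent coordinates with arbitrary biases. Let $q_0$ be integer-valued and $k$-local, such as an integer-weighted vote of trees of depth $k$. Suppose its sign has error at most $\eta$. By Markov's inequality, $2q_0+1$ is $(\beta,2\eta)$-good for $\beta=(2\mathbf{E}|q_0|+1)/\eta$. Theorem 2 gives error

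$$O\big((1+\mathbf{E}|q_0|)^c\,\eta^{1-2c}\big)$$

in time polynomial in $n$, $1/\eta$, and $\mathbf{E}|q_0|$. The biases may vanish with $n$, so that polynomials have no dimension-free hypercontractive bound.

### 4.2 Continuous coordinates

For many continuous distributions, the algorithm competes with the sign of every polynomial.

**Corollary 14** *Let the sign of a degree-$k$ polynomial $q$ have error at most $\eta$.*

1. *If the coordinates are independent and logconcave, error $O(\eta^{1-c})$ is attainable in time polynomial in $n/\eta$.*
2. *Let $x=z+\sigma\xi$, where $0<\sigma\le1$, the coordinates of $z$ are independent with variance at most $1$, and $\xi$ is an independent standard Gaussian. If $q$ is multilinear, error $O(\sigma^{-c}\eta^{1-c})$ is attainable in time polynomial in $n/(\sigma\eta)$.*

For noisy outputs, the first part extends the Gaussian guarantee of Diakonikolas et al. (2024). In the second part, $z$ need not have a third moment, and $\sigma$ may be any fixed power of $\eta$.

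## 5. Conclusion

Independence of the coordinates suffices to compete with smooth polynomial classifiers, up to an arbitrarily small power of $\beta/\eta$. The proof never establishes that the unclassified region is regular. It trims that region separately in each bundle, and does not need the trimmings to agree. Several questions remain.

*Can the slope be removed in polynomial time?* Theorem 3 removes it by rebuilding the features polylogarithmically many times. Each rebuilding multiplies the cost of evaluating the list. One would need a way to compress the weight between stages.

*Is the factor $(\beta/\eta)^c$ necessary?* A larger $s$ shortens the walk but makes trimming more wasteful. We do not know whether this tradeoff belongs to the problem or only to the method.

*Can the inputs be dependent or corrupted?* We use independence to generate bundles of low dimension whose members are weakly correlated. Other distributions may admit such bundles. Corrupted inputs pose a further difficulty, since lemma 8 controls the approximation only on average over clean inputs.

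## References

S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 63(6), 2017.

A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. In *NIPS*, 2012.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80, 2010.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

T. Bylander. Learning linear threshold functions in the presence of classification noise. In *COLT*, 1994.

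A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. *Mathematical Research Letters*, 8, 2001.

G. Chandrasekaran, A. R. Klivans, K. Stavropoulos, and A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244, 2025.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

I. Diakonikolas and D. M. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). In *STOC*, 2019.

I. Diakonikolas, D. M. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *STOC*, 2018.

I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*, 2019.

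I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

I. Diakonikolas, D. M. Kane, V. Kontonis, S. Liu, and N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529, 2024.

I. Diakonikolas, G. Iakovidis, and M. Ma. Near-optimal robust learning of halfspaces over the hypercube. arXiv:2612.31815, 2026.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 68(2), 2004.

P. Harsha, A. Klivans, and R. Meka. Bounding the sensitivity of polynomial threshold functions. *Theory of Computing*, 10, 2014.

A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

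S. Kaul and G. J. Gordon. Depth without distress. Manuscript, 2017.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2), 1994.

Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. In *NIPS*, 2008.

Z. Zhang and H. Zha. Principal manifolds and nonlinear dimensionality reduction via tangent space alignment. *SIAM Journal on Scientific Computing*, 26(1), 2004.

Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.

## 6. Appendix

We repeatedly use the following identity, which holds because each $X^u$ is uniform. For any function $F(L,\theta,u)$,

$$\mathbf{E}_x\big(\nu(x)\,\mathbf{E}(F\mid X^u=x)\big)=\mathbf{E}_{L,\theta}\Big(p_L\sum_u\pi_uF(L,\theta,u)\Big). \tag{5}$$

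We may assume $\eta$ is rational and smaller than any fixed constant, since otherwise guessing proves the theorems.

### 6.1 Proof of uniform inputs

Let $F_i$ be the distribution function of $x_i$. Attach an independent uniform tag $V_i\in[0,1]$ to each coordinate, and put

$$U_i=F_i(x_i-)+V_i\big(F_i(x_i)-F_i(x_i-)\big).$$

The $U_i$ are independent and uniform, and $x_i=F_i^{-1}(U_i)$ almost surely. Let $A=\lceil4\kappa n/\eta\rceil$. The new input is $\tilde x_i=\lceil AU_i\rceil$, which is uniform on $[A]^n$.

*The baseline survives.* Regard $q$ as a function of $U$. For each coordinate and each of its $A$ cells, choose an independent uniform representative in that cell. Let $\tilde q(\tilde x)=q(U')$, where $U'$ lists the representatives of the cells $\tilde x_i$. This function is $k$-local.

Define the type of a point by the four tests $q\ge1$, $q\le\beta$, $q\le-1$, and $q\ge-\beta$. Since $F_i^{-1}$ is monotone, each test switches at most $\kappa$ times along an axis-parallel line. Change $U$ into $U'$ one coordinate at a time. At coordinate $i$, the type can change only if cell $\tilde x_i$ has a switching point in its interior. That cell is uniform and independent of the other coordinates, so this has probability at most $4\kappa/A$.

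Thus $U$ and $U'$ have different types with probability at most $\eta$. For some fixed representatives, $\tilde q$ is $(\beta,2\eta)$-good. For theorem 3, use the single test $q\ge0$ instead.

*The cells can be computed.* Draw a tagged reference sample. Estimate $U_i$ by the fraction of the sample whose $i$th coordinate and tag lexicographically precede $(x_i,V_i)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\zeta^{-2}\log(2n))$ references make all estimates $\zeta$-accurate with probability $0.99$. A fresh input is then assigned a wrong cell with probability at most $2nA\zeta$.

If the learner needs $m$ examples, take $\zeta=\min(\eta,1/(100m))/(2nA)$. With probability $0.99$, it sees exactly the ideal examples $(\tilde x,y)$. Its test error increases by at most $\eta$. ∎

### 6.2 Proof of crossover

The data $(b(i),Y_{i,\cdot})$ are independent across $i$. Each $X^u_i$ is uniform and independent of $b(i)$. If $u(b(i))=v(b(i))$, then $X_i^v=X_i^u$; otherwise they are independent letters. Distinct $u,v$ agree on at most $d$ of the $s$ buckets, so $\rho_{uv}\le d/s$.

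For a fixed bundle, a function of the coordinates $i_1,\ldots,i_k$ of $X^u$ depends only on $u(b(i_1)),\ldots,u(b(i_k))$. It is therefore a linear combination of the entries of $e_u$. So is any sum of such functions. ∎

### 6.3 Proof of trimming

For $u\in I$, the vector $e_u$ lies in the range of $\Sigma_I$. Hence $\langle a,e_u\rangle^2\le(e_u^T\Sigma_I^+e_u)(a^T\Sigma_Ia)$. At termination, this gives (3).

When $u$ is deleted, let $l=\pi_ue_u^T\Sigma_I^+e_u\in(0,1]$. The deletion rule implies $\pi_u<\theta l$, so it suffices to show that the values $l$ sum to at most $\Lambda$.

If $l=1$, the rank of $\Sigma_I$ drops. This happens at most $\Delta$ times. If $l<1$, the range is unchanged, and the product of the nonzero eigenvalues is multiplied by $1-l\le e^{-l}$.

The matrix $2^\ell Mp_L\Sigma_I$ is positive semidefinite, has integer entries, and has trace at most $2^\ell M\Delta$. Up to sign, the product of its nonzero eigenvalues is a nonzero coefficient of its characteristic polynomial. This product therefore lies between $1$ and $(2^\ell M\Delta)^\Delta$.

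So at each of the at most $\Delta$ positive ranks, the rank-preserving deletions have $\sum l\le\Delta\ln(2^\ell M\Delta)$. The total is at most $\Delta+\Delta^2\ln(2^\ell M\Delta)\le\Lambda$. ∎

### 6.4 Proof of few features

Consider functions which vanish outside the support of $\nu$, with inner product $\langle f,f'\rangle=\mathbf{E}(\nu ff')$ and norm $\|\cdot\|$. The patchwork $g$ is such a function, and $\|g\|\le1$. Define

$$Kf(x)=\mathbf{E}\big(w\,f(X^v)\mid X^u=x\big).$$

By (5),

$$\langle f',Kf\rangle=\mathbf{E}\Big(p_L\sum_{u\neq v}\pi_u\pi_vG(u,v)f'(X^u)f(X^v)\Big).$$

Thus $K$ is self-adjoint.

*Patchworks avoid the small eigenvalues.* In a bundle, let $(\Pi f)(u)=\sum_v\pi_vG(u,v)f(X^v)$. This is the orthogonal projection in $L^2(\pi)$ of $u\mapsto f(X^u)$ onto the functions $\langle a,e_u\rangle\mathbf{1}(u\in I)$. Put $\epsilon=\eta^2/8$. The diagonal terms omitted from $K$ satisfy $\pi_uG(u,u)\le R/M\le\epsilon$. Therefore

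$$\mathbf{E}\big(p_L\|\Pi f\|_\pi^2\big)\le\langle f,Kf\rangle+\epsilon\|f\|^2.$$

Each patch $\gamma$ lies in the range of $\Pi$ and is bounded by $1$. By (5) and Cauchy–Schwarz,

$$\langle g,f\rangle^2=\big(\mathbf{E}\,p_L\langle\gamma,\Pi f\rangle_\pi\big)^2\le\langle f,Kf\rangle+\epsilon\|f\|^2.$$

Let $g_0$ be the component of $g$ in the eigenspaces of $K$ with eigenvalues at most $\epsilon$, including the negative ones. Taking $f=g_0$ gives $\|g_0\|^4\le2\epsilon\|g_0\|^2$. So $\|g_0\|\le\eta/2$.

The remaining component can be written as $g-g_0=K^jf$, with $\|f\|\le\epsilon^{-j}$. Since $\nu\ge\eta/2$ on its support, $\mathbf{E}f^2\le(2/\eta)\epsilon^{-2j}$.

*The features sample $K^j$.* Fix $x$, the landmark $x'$, and the levels and pairs. The columns used at $x$ have exactly the law of the walk from $x$ conditioned to end at $x'$. The factor $r(x,x')$ converts the uniform law of $x'$ into the law of that endpoint. Hence

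$$\mathbf{E}_\phi\big(3R^jf(x')\phi(x)\big)=\mathbf{E}\big(w_1\cdots w_j\,f(\text{endpoint})\big)=K^jf(x).$$

Let $x_l'$ be the landmark of $\phi_l$, and put $\alpha_l=3R^jf(x_l')/N$. Write $B_0=3\sqrt{2/\eta}\,(R/\epsilon)^j$. Then

$$\mathbf{E}\|\alpha\|_1\le B_0,\qquad\mathbf{E}\|h-K^jf\|^2\le B_0^2/N.$$

Since $R/\epsilon=16/\eta^4$, we have $B\ge2B_0/\delta$ and $N\ge8B_0^2/(\delta\eta^2)$. By Markov's inequality, with probability at least $1-\delta$, both $\|\alpha\|_1\le B$ and $\|h-K^jf\|\le\eta/2$. Then $\mathbf{E}(\nu|h-g|)\le\|h-g\|\le\eta$. ∎

### 6.5 Proofs about the algorithm

**Proof of few mistakes**

When $h/B$ is appended, $J(h)\ge\eta$. Write $t_-=\max(-t,0)$. Then

$$\mathbf{E}(\nu|h|)\ge\eta,\qquad\mathbf{E}(\nu\,(yh)_-)\le\lambda\,\mathbf{E}(\nu|h|).$$

We have $|h|/B\le1$, and $t/2\le1-2^{-t}\le t$ on $[0,1]$. By (2), $\mathbf{E}\mu$ decreases by at least $\mathbf{E}(\nu|h|)/(4B)\ge\eta/(4B)$. This bounds the length of the list.

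Where $H(x)<\ell$ before this element, we have $\mu\le\nu$. The element's mistakes there have probability at most $\mathbf{E}(\nu\,(yh)_-)/B$. This is at most $4\lambda$ times the decrease of $\mathbf{E}\mu$.

For any $x$, the list passes a prefix with $H(x)\ge\ell$ with probability at most $2^{-\ell}\le\eta$. This bounds all other mistakes of the elements together. The final guess contributes at most $\mathbf{E}\mu_{\mathrm{final}}$. ∎

**Proof of resources**

An accurate run solves at most $4B/\eta+S$ linear programs; halt any run that exceeds this number. In each program, the weight and features are fixed before the data are drawn. The objective applies a $1/\lambda$-Lipschitz function, vanishing at zero, to a combination of $N$ bounded features with $\|\alpha\|_1\le B$.

We apply symmetrization, contraction, and bounded differences (Boucheron et al., 2005, section 3). With $m$ data and probability $1-\delta'$, the uniform deviation is

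$$O\Big(\frac B\lambda\sqrt{\frac{\log(2N/\delta')}{m}}\Big).$$

Since $1/\lambda$, $1/\eta$, $S$, and $N$ are all $B^{O(1)}$, a union bound proves the first claim.

Let $W=nAM\Delta B$. Drawing all the features takes expected time $W^{O(1)}$; halt at $100$ times this bound. Evaluating a feature requires $jM$ values of the weight from which it was drawn, and $W^{O(1)}$ time for rational linear algebra. Those weights have $O(\ell)$ bits. So feature values, and vertex solutions of the linear programs, have $W^{O(1)}$ bits at every depth.

Evaluating a weight requires at most $SN$ features from earlier stages. Each stage therefore multiplies the evaluation time by at most $W^{O(1)}$. ∎

### 6.6 Proofs of convergence

**Proof of exhaustion**

When the stage ends, $J$ is defined by $\nu'$, and $J(h)\le3\eta$ for every feasible $h$. Take $h$ from lemma 8. Since $\nu'\le\nu$, we get $J(g)\le3\eta+\eta/\lambda$.

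Where $yq>0$, we have $\min(yg,yg/\lambda)=|g|$. Elsewhere it is at least $|g|-1-1/\lambda$, because $|g|\le1$. Thus

$$\mathbf{E}(\nu'|g|)\le J(g)+\eta+\eta/\lambda\le4\eta+2\eta/\lambda\le6\eta/\lambda.\qquad∎$$

**Proof of smaller values**

Let $t_L=\pi\{u:|q(X^u)|>\tau\}$. By (5), $\mathbf{E}(p_Lt_L)=\mathrm{tail}(\nu,\tau)$. Call $L$ *usable* if $p_L\ge\eta$ and $t_L\le1/4$. For usable $L$, let $\theta_L$ be the least member of $\Theta$ which is at least $\max(\theta_0,2t_L)$. Then $\theta_L\le\theta_0+4t_L$.

Let $Q$ be the maximum of $q(X^u)^2$ over $I(L,\theta_L)$, or $0$ if this set is empty. By lemma 5 and (3),

$$Q\le\frac{\tau^2+t_LQ}{\theta_L}\le\frac{\tau^2}{\theta_0}+\frac Q2.$$

So $Q\le2\tau^2/\theta_0$. When $L$ is usable and $\theta=\theta_L$, choose the patch

$$\gamma(u)=\frac{\sqrt{\theta_0/2}}{\tau}\,q(X^u)\,\mathbf{1}(u\in I).$$

Otherwise choose $\gamma=0$. These patches are bounded by $1$, and their patchwork follows $q$. Explicitly,

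$$g(x)=\frac{\sqrt{\theta_0/2}}{\tau\ell}\,q(x)\,\iota(x),\qquad\iota(x)=\mathbf{P}\big(L\text{ is usable and }u\in I(L,\theta_L)\mid X^u=x\big).$$

We next bound the mass left out. Bundles with $p_L<\eta$ contribute at most $\eta$. In a usable bundle, the omitted $\pi$-mass is at most $\Lambda(\theta_0+4t_L)$ by lemma 6. The same bound holds trivially when $t_L>1/4$. So (5) gives

$$\mathbf{E}(\nu(1-\iota))\le\eta+\Lambda\theta_0\,\mathbf{E}\nu+4\Lambda\,\mathrm{tail}(\nu,\tau).$$

The inputs with $\iota<1/2$ have $\nu'$-mass at most twice this amount.

If instead $\iota\ge1/2$ and $|q|>\tau/\Gamma$, then $|g|\ge\sqrt{\theta_0/2}/(2\Gamma\ell)$. By lemma 11, these inputs have $\nu'$-mass at most $12\sqrt2\,\Gamma\ell\eta/(\lambda\sqrt{\theta_0})$. Add the two bounds and use $12\sqrt2+2<19$. ∎

**Proof of smaller mass**

Take $\theta_0=\Gamma^{-4}$. It belongs to $\Theta$ because $\Gamma^6\le1/\eta$. Let $\nu_i$ be the weight after $i$ of the $T$ stages, and put $t_i=\mathrm{tail}(\nu_i,\beta/\Gamma^i)$. Since $q$ is good, $t_0\le\eta\le p/\Gamma^3$.

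By (2), $\mathbf{E}\nu_i\le2p$. Also $\Lambda\ge5\ell$, since $\Delta\ge4$. Lemma 12 gives

$$t_{i+1}\le8\Lambda t_i+\frac{4\Lambda p}{\Gamma^4}+\frac{19\ell p}{\Gamma^3}\le8\Lambda\Big(t_i+\frac p{\Gamma^3}\Big).$$

By induction, $t_T\le(16\Lambda)^Tp/\Gamma^3\le p/\Gamma^2$.

Since $\beta/\Gamma^T<1$, the inputs with $|q|\le\beta/\Gamma^T$ have probability at most $\eta$. By (2), the final passing probability satisfies

$$\mathbf{E}\mu\le t_T+2\eta\le p/\Gamma^2+2p/\Gamma^6\le p/\Gamma.\qquad∎$$

### 6.7 Proof of theorem 2

Let $T=\lceil6/c\rceil$ and $Z=\max(\beta/\eta,Z_0)$, where $Z_0$ is a sufficiently large constant depending on $k$ and $c$. Choose:

- $\Gamma$, the least power of two which is at least $Z^{1/T}$;
- $s$, a prime between $Z^{1/(10kT^2)}$ and twice that value;
- $d=50kT^2$ and $S=T^2$.

For large enough $Z_0$, we have $d\le\sqrt s$ and $16/\eta^4\le Z^5\le M\le Z^6$. Moreover,

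$$\Lambda=O_{k,c}\big(Z^{0.4/T^2}\log Z\big).$$

So $16\Lambda\le Z^{1/T^2}$, and hence $(16\Lambda)^T\le\Gamma$. The hypotheses of lemmas 8 and 13 hold.

*Error.* Lemma 13 maintains $\mathbf{E}\mu\le p$ throughout the outer loop of figure 1. Since $\Gamma^T\ge1/\eta$, the loop runs at most $T$ times. It ends with $\mathbf{E}\mu\le\Gamma^6\eta$. Each pass contributes at most $4\lambda p=4\Gamma^6\eta$ to the bound of lemma 9. Therefore

$$\mathrm{err}(f)\le(4T+2)\Gamma^6\eta\le64(4T+2)Z^c\eta.$$

*Time.* Since $\rho\le s^{-1/2}$, we have $j\le1+2\ln(nA)/\ln s$. Since $\ln Z/\ln s\le10kT^2$,

$$(16/\eta^4)^{j+1}\le Z^{5(j+1)}\le Z^{10}(nA)^{100kT^2}.$$

So $B=(nAZ)^{O(kT^2)}$. By lemma 10, the time is $(nAZ)^{O(kT^4)}$. Lemma 4 transfers the result to the original inputs. The failure probabilities total less than $0.1$. ∎

### 6.8 Proof of theorem 3

Apply lemma 4. The domain is now finite, so adding a small positive constant makes $q$ nowhere zero without changing its sign. Then $\mathbf{P}(yq\le0)\le\eta$.

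Let $d=\lceil4\log_2(2/\eta)\rceil$, and let $s$ be a prime between $2d$ and $4d$. Then

$$M\ge16/\eta^4,\qquad\rho\le1/2,\qquad j\le\lceil\log_2(nA)\rceil,\qquad\Lambda=\ell^{O(k)}.$$

For $p=1,1/2,1/4,\ldots$, put $\lambda=192\Lambda\ell\eta/p$. While $\lambda\le1$, run $8\Lambda\ell$ stages with this value of $\lambda$. There are at most $\ell$ such groups, so $S\le8\Lambda\ell^2$.

We claim that a group which starts with $\mathbf{E}\nu\le p$ ends with $\mathbf{E}\nu\le p/2$. Let $\theta_0$ be the largest member of $\Theta$ which is at most $1/(2\Lambda)$. It exists because $\lambda\le1$, and $\theta_0\ge1/(4\Lambda)$.

If $p_L\ge\eta$, then $I=I(L,\theta_0)$ is nonempty by lemma 6. At level $\theta_0$, choose

$$\gamma(u)=\frac{q(X^u)\,\mathbf{1}(u\in I)}{\max_{v\in I}|q(X^v)|}.$$

Choose $\gamma=0$ at other levels and in other bundles. By (3), each nonzero patch has $\sum_u\pi_u|\gamma(u)|\ge\sum_u\pi_u\gamma(u)^2\ge\theta_0$. The patches never disagree in sign at a common input, so (5) gives

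$$\mathbf{E}(\nu|g|)\ge\frac{\mathbf{E}\nu-\eta}{4\Lambda\ell}.$$

Suppose $\mathbf{E}\nu>p/2$ at the start of a stage. Since $p\ge8\eta$, lemma 11 yields

$$\mathbf{E}\nu-\mathbf{E}\nu'\ge\mathbf{E}\big((\nu-\nu')|g|\big)\ge\frac{3p}{32\Lambda\ell}-\frac{6\eta}{\lambda}=\frac p{16\Lambda\ell}.$$

After $8\Lambda\ell$ stages, the claim follows.

During each group, $\mathbf{E}\mu\le p+\eta\le2p$. So the group contributes at most $8\lambda p=O(\Lambda\ell\eta)$ to the bound of lemma 9. At the end, $\mathbf{E}\mu=O(\Lambda\ell\eta)$. The total error is $O(\Lambda\ell^2\eta)=\eta\,\ell^{O(k)}$.

Finally, $B=S\,(nA)^{O(\ell)}$ and $M=\ell^{O(\ell)}$. Lemma 10 gives the stated time. ∎

### 6.9 Proof of corollary 14

We use the inequality of Carbery and Wright (2001, theorem 8). Under any logconcave distribution, a polynomial $q$ of degree at most $k$ with $\mathbf{E}q^2>0$ satisfies

$$\mathbf{P}\big(|q|\le t\,(\mathbf{E}q^2)^{1/2}\big)\le Ck\,t^{1/k}, \tag{6}$$

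where $C$ is universal. If $q$ vanishes almost surely, we first replace it by the constant $1$.

*Logconcave coordinates.* Their product is logconcave. By (6) and Markov's inequality, with probability at least $1-2\eta$, the ratio $|q|/(\mathbf{E}q^2)^{1/2}$ lies between $(\eta/(Ck))^k$ and $\eta^{-1/2}$. So a multiple of $q$ is $(\beta,3\eta)$-good, with $\beta=O_k(\eta^{-k-1/2})$. Apply theorem 2 with $c/(k+2)$ in place of $c$.

*Smoothed coordinates.* Translation preserves multilinearity, so assume $\mathbf{E}z=0$. Write

$$q(x)=\sum_V q_V\prod_{i\in V}x_i,\qquad a_i^2=\sum_{|V|=i}q_V^2,\qquad a=\max_ia_i.$$

Then $\mathbf{E}q^2\le2^k(k+1)a^2$. So $|q|=O_k(a/\sqrt\eta)$ with probability at least $1-\eta$.

Put $Q=\sqrt{2^{k+3}/\eta}$, and choose $r\le k$ to maximize $a_rQ^r$. Then $a_r\ge aQ^{-k}$ and $\sum_{i>r}a_i^2\le2a_r^2/Q^2$. Distinct monomials in $z$ are orthogonal and have second moment at most $1$, so

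$$\mathbf{E}\sum_{|V|=r}\big(\partial_Vq(z)-q_V\big)^2\le2^k\sum_{i>r}a_i^2\le\eta a_r^2/4.$$

With probability at least $1-\eta$, the sum on the left is at most $a_r^2/4$. For such $z$, the triangle inequality gives

$$\mathbf{E}_\xi\,q(z+\sigma\xi)^2\ge\sigma^{2r}\sum_{|V|=r}\big(\partial_Vq(z)\big)^2\ge\sigma^{2k}a_r^2/4.$$

Apply (6) to $\xi$. With probability at least $1-2\eta$ overall,

$$|q(x)|\ge\frac a2\Big(\frac{\sigma\eta}{CkQ}\Big)^k.$$

So a multiple of $q$ is $(\beta,4\eta)$-good, with $\beta=O_k(\sigma^{-k}\eta^{-(3k+1)/2})$. Apply theorem 2 with $c/(3k)$ in place of $c$. ∎
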